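# When Approximate Normalization Costs More Than Exact Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weakly relational domain keeps one relation for each pair of variables. Since exact normalization of such a collection can be NP-hard, Seidl, Erhard, Tilscher and Schwarz replace it by *approximate* normalization, a greatest fixpoint computation on triples of variables. We ask whether this replacement makes the problem easier, and answer the question for their domains of disjunctions of inequalities over an arbitrary partial order $P$.

For algorithms that access $P$ through comparisons and tests for common bounds, emptiness of the approximate normal form is decidable in polynomial time if and only if $P$ has finite breadth. For infinite breadth, time exponential in the number of constants is necessary already for four variables, where exact normalization is polynomial. No complexity-theoretic assumption is needed.

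In the ordinary Turing model, the problem is polynomial for the prefix order on strings. It is EXPTIME-complete for finite sets and multisets over an unbounded universe, and for the substring and scattered substring orders over at least two letters. In these four cases, the hardness extends to the analysis of loop-free programs with four variables. For multisets over a fixed universe of size $\beta$, the optimal exponent of the running time is $\Theta(\beta)$.

## 1 Introduction

Weakly relational domains such as *Octagons* [10] owe their efficiency to a closure operation that only ever looks at three variables at a time. For Octagons, a cubic-time closure yields the strongest consequence for every pair of variables. Seidl et al. [14] carry this design over to non-numerical values. In the presence of disjunctions, the strongest pairwise consequences, called the *exact normal form*, are NP-hard to compute. They therefore work with the *approximate normal form*, the greatest solution of a constraint system on triples of variables taken from Schwarz and Seidl [13]. In the language of constraint satisfaction, this enforces *path consistency* [11].

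Their *directed* domains build on those of Arceri et al. [2] and track disjunctions of conjunctions of inequalities over a partial order $P$. For sets, one such formula is

$$(\{1\}\sqsubseteq x)\wedge(x\sqsubseteq y)\;\vee\;(y\sqsubseteq\{2,3\}).$$

In [14, Sect. 4.3], approximate normalization is shown to terminate for every $P$ and to be polynomial for the integers. Its cost for other orders is left to a case-by-case study. One would expect that, at worst, little is saved over the exact computation. Here we ask whether even this is true: *can the approximate normal form be harder to compute than the exact one?*

It can, by an exponential margin, and a single parameter decides when. The *breadth* of $P$ is the supremum of all $n$ for which there are $a_1,\dots,a_n,b_1,\dots,b_n\in P$ with $a_i\le b_j$ exactly when $i\ne j$. Consider algorithms that access $P$ by comparisons and tests for common bounds. If the breadth is finite, they can decide in polynomial time whether the approximate normal form is $\bot$. If it is infinite, they need time exponential in the number of constants. This holds for four variables and without inequalities between variables. Exact normalization, in contrast, is polynomial for every fixed number of variables.

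For the orders proposed in [14], with their usual encodings, we obtain the following.

| Order | Breadth | Is the approximate normal form $\bot$? |
|---|---|---|
| integers | $1$ | polynomial [14] |
| prefixes | $\le 2$ | polynomial |
| multisets over $\beta$ elements, $\beta$ fixed | $\beta$ | polynomial, exponent $\Theta(\beta)$ |
| finite sets or multisets over $\mathbb N$ | $\infty$ | EXPTIME-complete |
| substrings or scattered substrings, at least two letters | $\infty$ | EXPTIME-complete |

The closest earlier results concern local consistency on explicitly listed value sets. There, Kolaitis and Panttaja [9] prove that establishing strong $k$-consistency is EXPTIME-complete when $k$ is part of the input. Berkholz proves an unconditional lower bound with exponent $\Omega(k)$ [3] and determines the propagation depth [4]. As in [3], our unconditional bounds come from the time hierarchy theorem. In our setting, however, both the level of consistency and the number of variables are fixed.

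For succinctly given value sets, Schwalb and Dechter [12] observe that path consistency can fragment temporal constraints exponentially. Bordeaux et al. [5] show that deciding whether integer bound propagation has a non-empty fixpoint is NP-complete for linear constraints, and thus as hard as solving them. To our knowledge, path consistency has not previously been shown to be unconditionally harder than the problem it approximates.

Section 2 recalls the domains and fixes the cost model. Section 3 proves the upper bounds. Section 4 contains the main construction, by which path consistency on four variables simulates alternating machines. Section 5 derives the lower bounds for partial orders and for programs, and Section 6 concludes.

## 2 Directed Domains with Disjunctions

We use the notions of [14]. Let $P$ be a non-empty partial order and $\mathcal X$ a finite set of variables. An *atom* is a lower bound $d\sqsubseteq x$, an upper bound $x\sqsubseteq d$, or a variable constraint $x\sqsubseteq y$, where $d\in P$ and $x,y\in\mathcal X$.

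The *0-normal form* $\mathsf{nf}_0[c]$ of a conjunction $c$ of atoms is obtained by closing $c$ under transitivity, using also the order between its constants, and removing trivial atoms and dominated bounds. It is $\bot$ if a false inequality between constants is derived, if the lower bounds of some variable have no common upper bound in $P$, or if its upper bounds have no common lower bound in $P$.

The domain $\overline{\mathcal D}[P]_0$ consists of finite disjunctions of 0-normal forms. Join is disjunction. Meet multiplies out and normalizes each disjunct. The restriction $r|_Y$ deletes all atoms that mention variables outside $Y$. The order is the disjunct-wise one: $r\sqsubseteq r'$ if for each disjunct $c$ of $r$ there is a disjunct $c'$ of $r'$ with $\mathsf{nf}_0[c\wedge c']=c$. For a lattice $P$, there is also the domain $\overline{\mathcal D}[P]$ of disjunctions up to equivalence over $P$, where meet is intersection and restriction is projection.

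Let $[\mathcal X]_2$ be the set of *clusters*, i.e., of sets of one or two variables. A *collection* $S=\langle s_p\rangle_{p\in[\mathcal X]_2}$ provides a disjunction $s_p$ in the variables of each cluster $p$. Its *exact normal form* consists of the restrictions to all clusters of the meet of all $s_p$, taken in the respective domain. Its *approximate normal form* $\mathsf{nf}^\sharp[S]$ is the greatest solution of

$$
\begin{aligned}
r_{\{x,y\}}&\sqsubseteq s_{\{x,y\}} &&(x,y\in\mathcal X)\\
r_{\{x,y\}}&\sqsubseteq (r_{\{x,z\}}\sqcap r_{\{z,y\}})|_{\{x,y\}} &&(x,y,z\in\mathcal X).
\end{aligned}\tag{1}
$$

A solution of the second line is called *stable*. If one component of a stable collection is $\bot$, then all are, and we call the collection $\bot$. By [14, Sect. 4.3], $\mathsf{nf}^\sharp[S]$ is reached after finitely many rounds of the iteration

$$
r^0_p=s_p,\qquad
r^{i+1}_{\{x,y\}}=r^i_{\{x,y\}}\sqcap\mathop{\sqcap}_{z\in\mathcal X}\,(r^i_{\{x,z\}}\sqcap r^i_{\{z,y\}})|_{\{x,y\}}.\tag{2}
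$$

By $\mathsf{Empty}[P]$ we denote the problem of deciding, for a given collection $S$, whether $\mathsf{nf}^\sharp[S]=\bot$.

### 2.1 *Propagated Conjunctions*

A lighter normal form lets us treat both domains at once. For a conjunction $c$, let $\preceq$ be the reflexive and transitive closure of its variable constraints, and put

$$
\begin{aligned}
A_x&=\{d\mid (d\sqsubseteq y)\text{ occurs in }c\text{ for some }y\preceq x\},\\
B_x&=\{d\mid (y\sqsubseteq d)\text{ occurs in }c\text{ for some }y\succeq x\}.
\end{aligned}
$$

The *propagated form* $c^*$ consists of the atoms $x\sqsubseteq y$ for $x\preceq y$ with $x\neq y$, the atoms $a\sqsubseteq x$ for $a\in A_x$, and the atoms $x\sqsubseteq b$ for $b\in B_x$. We call $c$ *consistent* if, for every $x$,

- (C1) $a\le b$ for all $a\in A_x$ and $b\in B_x$;
- (C2) $A_x$ has an upper bound in $P$, and $B_x$ has a lower bound in $P$.

Fix a complete lattice $\hat P$ containing $P$ as a suborder, e.g., the lattice of its down-sets.

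**Proposition 1.** *Let $c$ be a conjunction.*

1. *$\mathsf{nf}_0[c]\ne\bot$ iff $c$ is consistent.*
2. *Consistency of $c$ depends only on its set of models over $\hat P$.*
3. *If $c$ is consistent, then deleting from $c^*$, or from $\mathsf{nf}_0[c]$, all atoms with variables outside $Y$ describes the projection of this set of models onto $Y$.*
4. *If $P$ is a lattice, then statement 3 also holds for models over $P$, and $c$ is consistent iff it has a model over $P$.*

*Proof.* Cut a chain of inequalities at its constants. Each piece between consecutive constants is a true comparison in $P$ or leads from some $A_x$ to $B_x$. Hence no false comparison is derived iff (C1) holds. In that case, every derived lower bound of $x$ lies below a member of $A_x$, and dually. This proves statement 1.

The conjunction has a model over $\hat P$ iff (C1) holds. Its least and greatest models then are $x\mapsto\bigvee A_x$ and $x\mapsto\bigwedge B_x$. Condition (C2) says that each value of the least model lies below an element of $P$, and each value of the greatest model lies above one. This proves statement 2.

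Both forms in statement 3 are equivalent to $c$. If one of them contains $s\sqsubseteq z$ and $z\sqsubseteq t$ for a variable $z$, then $s\sqsubseteq t$ is valid or follows from one of its atoms whose variables are among $s,t$. This property persists when a variable is deleted. Consequently, a model of the atoms without $z$ extends to $z$ by taking the join of the values of all such $s$. Deleting variables one by one yields statement 3.

In a lattice, the same join exists if there is at least one $s$. Otherwise we take the meet of the values of all $t$, or any value if there is no $t$ either. Deleting all variables shows that a consistent conjunction has a model over $P$. The converse is immediate. ∎

We may therefore run (2) on propagated forms and discard inconsistent disjuncts. In every round, the disjuncts have the same models over $\hat P$ as those obtained with 0-normal forms. For a lattice, they also describe the iterates in $\overline{\mathcal D}[P]$. In both domains, $\mathsf{nf}^\sharp[S]=\bot$ iff some component eventually has no disjunct left.

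### 2.2 *The Cost Model*

Let $N$ be the number of symbols of $S$, where all clusters are listed and each constant counts as one symbol. Let $m$ be the number of distinct constants. Let $V^-$ and $V^+$ be the sets of constants occurring as lower and as upper bounds, respectively.

A *query algorithm* is a deterministic multi-tape Turing machine that receives $S$ with names in place of constants. It may ask an oracle

- whether $d\le d'$ for two constants;
- whether a subset of $V^-$ has an upper bound in $P$;
- whether a subset of $V^+$ has a lower bound in $P$.

These are the tests needed for 0-normal forms, and they are counted at unit cost in [14] as well. When we speak of EXPTIME, we mean ordinary Turing machines and a concrete encoding of $P$.

**Proposition 2.**

1. *For a fixed number of variables, a query algorithm computes the exact normal form in polynomial time. For any number of variables, the fact that it differs from $\bot$ has a certificate that can be checked in polynomial time.*
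2. *If $P$ is a lattice and $|\mathcal X|\le3$, then the exact and the approximate normal form coincide.*

*Proof.* The meet of all $s_p$ is the disjunction, over all choices of one disjunct per cluster, of the conjunction of the chosen disjuncts. There are at most $N^{|[\mathcal X]_2|}$ choices, and a consistent choice is a certificate.

For statement 2, the exact normal form solves (1). Conversely, in any solution of (1), a tuple of a component extends, one variable at a time, to an assignment of the at most three variables that satisfies all components. ∎

## 3 Partial Orders of Finite Breadth

A *standard example* of size $n$ in $P$ consists of elements $a_1,\dots,a_n,b_1,\dots,b_n$ with

$$a_i\le b_j\iff i\ne j.$$

The breadth of $P$ is the supremum of the sizes of its standard examples. The $a_i$ are pairwise incomparable, since $a_i\le a_j$ with $i\neq j$ would give $a_i\le b_i$. The same holds for the $b_i$.

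*Example 1.* We go through the orders considered in [14].

- **Multisets over $\beta$ elements.** In $\mathbb N^\beta$ or $\mathbb Z^\beta$, each $a_i$ exceeds $b_i$ in some coordinate. Two indices cannot share a coordinate, since there we would have $a_i\le b_j<a_j\le b_i<a_i$. The unit vectors and their $0/1$-complements show that the breadth is exactly $\beta$.
- **Prefixes.** Two prefixes $a_1,a_2$ of $b_3$ are comparable. The breadth is thus at most 2.
- **Finite sets or multisets over $\mathbb N$.** Take $a_i=\{i\}$ and $b_j=\{1,\dots,n\}\setminus\{j\}$.
- **Substrings.** Take $a_i=10^i1$, and let $b_j$ be the concatenation of all $a_i$ with $i\ne j$.
- **Scattered substrings.** Take $a_i=0^{i-1}10^{n-i}$. Obtain $b_j$ from $0^{n-1}$ by inserting a $1$ at each of the $n$ possible positions except the $j$th. An embedding of $a_i$ into $b_j$ must use all zeros, and so exists iff $i\neq j$.

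In the last three cases the breadth is infinite, and a standard example of size $n$ can be computed in time polynomial in $n$. In all cases, queries can be answered in polynomial time. ∎

Write $B^\downarrow$ for the set of common lower bounds of $B$ in $P$, and $A^\uparrow$ for the set of common upper bounds of $A$. The following counting argument is known from formal concept analysis, where standard examples are called contranominal scales [1].

**Proposition 3.** *Let $P$ have breadth at most $\beta$. Every finite $B\subseteq P$ has a subset $B_0$ with $|B_0|\le\beta$ and $B_0^\downarrow=B^\downarrow$. In particular, there are at most $(m+1)^\beta$ sets $B^\downarrow$ with $B\subseteq V^+$. The dual statements hold as well.*

*Proof.* Let $B_0=\{b_1,\dots,b_n\}\subseteq B$ be minimal with $B_0^\downarrow=B^\downarrow$. For each $i$, choose $a_i\in(B_0\setminus\{b_i\})^\downarrow\setminus B_0^\downarrow$. This gives a standard example of size $n$. ∎

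**Theorem 1.**

1. *For every $P$, a query algorithm decides $\mathsf{Empty}[P]$ in time $2^{O(m)}N^{O(1)}$.*
2. *If $P$ has breadth at most $\beta$, where $\beta\ge1$, then time $(m+1)^{O(\beta)}N^{O(1)}$ suffices.*
3. *If, in addition, equalities $B^\downarrow=B'^\downarrow$ and $A^\uparrow=A'^\uparrow$ can be tested in polynomial time, then a collection equivalent over $P$ to $\mathsf{nf}^\sharp[S]$, component by component, can be computed within the bound of statement 2.*

*Proof.* We begin with statement 2. For $B,B'\subseteq V^+$, let $B\sim B'$ if $B^\downarrow\cap V^-=B'^\downarrow\cap V^-$ and

$$(B\cup C)^\downarrow=\emptyset\iff(B'\cup C)^\downarrow=\emptyset\qquad\text{for all }C\subseteq V^+.$$

Since $(B\cup C)^\downarrow=B^\downarrow\cap C^\downarrow$, this equivalence is compatible with unions. By Proposition 3, it has at most $(m+1)^\beta$ classes, and it suffices to consider sets $C$ of size at most $\beta$. It can thus be tested with $(m+1)^{O(\beta)}$ queries. Define $\sim$ dually on subsets of $V^-$.

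Call two propagated conjunctions *similar* if they have the same variable constraints and their sets $A_x$ and $B_x$ are equivalent for each $x$. On a cluster, there are at most $K=4(m+1)^{4\beta}$ similarity classes.

Similarity is preserved by restriction. It is also preserved by the meet $(c\wedge c')^*$, whose sets of bounds are unions of the old ones, selected by the variable constraints alone. Finally, it preserves consistency. Indeed, (C1) can be written both as $A_x\subseteq B_x^\downarrow\cap V^-$ and as $B_x\subseteq A_x^\uparrow\cap V^+$, so first $B_x$ and then $A_x$ may be replaced by equivalent sets. Condition (C2) is covered by $C=\emptyset$. We can therefore run (2) while keeping, after each binary operation, only one disjunct of each class. A round then takes time $(m+1)^{O(\beta)}N^{O(1)}$.

It remains to bound the number of rounds. The classes form a semilattice, ordered by $c\le c'$ iff $(c\wedge c')^*$ is similar to $c$. If $c\le c'$, then $c$ is similar to a conjunction that contains all atoms of $c'$. Hence restriction is monotonic, and consistency is closed upwards.

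Let $\Delta^i_p$ be the set of consistent classes on $p$ that lie below some disjunct of $r^i_p$. By the last two facts and monotonicity of the meet, the family $\Delta^{i+1}$ is determined by the family $\Delta^i$. Moreover, $\Delta^{i+1}_p\subseteq\Delta^i_p$. The family is thus constant after at most $|[\mathcal X]_2|\cdot K$ rounds. Since $r^i_p$ has no disjunct iff $\Delta^i_p=\emptyset$, that many rounds decide $\mathsf{Empty}[P]$.

For statement 1, use equality for $\sim$, so that $K\le4\cdot16^m$. For statement 3, use equality of the sets $B^\downarrow$, respectively $A^\uparrow$. Similar conjunctions then are equivalent over $P$, and so $\Delta^i_p$ determines the models of $r^i_p$. ∎

Statement 3 applies to lattices of finite breadth in which finite meets and joins can be computed and compared in polynomial time. It also applies to prefixes. There, $B^\downarrow$ is determined by the longest common prefix of a non-empty $B$, while $A^\uparrow$ is empty or determined by the longest member of a non-empty $A$.

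## 4 Networks with Four Variables

In this section we leave partial orders aside. A *network* assigns to each cluster a relation over some finite set of values. We read (1) with intersection and projection, and say that the network *survives* if the greatest solution is non-empty. The networks constructed in this section do not constrain single variables.

A *point* is a variable together with a value. A network of this kind with at least three variables survives iff there is a non-empty set $H$ of allowed pairs of points, on distinct variables, with the following *extension property*:

> For each $\{\pi,\rho\}\in H$ and each further variable, there is a point $\tau$ on that variable with $\{\pi,\tau\},\{\rho,\tau\}\in H$.

The binary components of a non-empty solution of (1) form such a set. Conversely, let $r_{\{x,y\}}$ consist of the pairs of $H$ on $x,y$. By the extension property, its projection onto $x$ does not depend on $y$. Taking this projection as $r_{\{x\}}$ yields a solution of (1).

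### 4.1 *Triangle Systems*

Four variables offer only six binary relations. We show that these can stand for arbitrarily many.

A *triangle system* over a finite set $V$ consists of a finite set $M$ of *modes* and, for each mode $\mu$, a relation $\lambda_\mu\subseteq V^2$ and two modes $\mu^0,\mu^1$. A *solution* is a family of relations $R_\mu\subseteq\lambda_\mu$ such that

$$(u,v)\in R_\mu\ \Longrightarrow\ \exists w.\ (v,w)\in R_{\mu^0}\wedge(u,w)\in R_{\mu^1}.\tag{3}$$

A solution is *non-empty* if some $R_\mu$ is non-empty.

*Example 2.* Let $V$ consist of the bit vectors indexed by $M=\mathbb Z_k$. Let $\lambda_t$ be the relation $u_t=v_t$, and put $t^0=t^1=t+1$. By induction on $j$, every pair in $R_t$ agrees on the bits $t,\dots,t+j$. The greatest solution is therefore equality in every mode. Tests of single bits thus generate a relation whose disjunctive normal form has $2^k$ disjuncts. ∎

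Let $|\mathcal X|=4$ and $D=\{1,2,4,8\}\subseteq\mathbb Z_{15}$. We need two facts about $D$. It is closed under doubling, and no sum of one, two or three of its elements is $0$. The latter holds because such a sum, taken in the integers, is at most 24 and has at most three ones in binary, whereas 15 has four.

With a triangle system we associate a network whose values are the tuples

$$(\ell,d,z,\mu,u)\in\mathbb Z_{15}\times D\times\mathcal X\times M\times V.$$

For a point $\pi$, we write $x_\pi$ for its variable and $\ell_\pi,d_\pi,z_\pi,\mu_\pi,u_\pi$ for the entries of its value. For points on distinct variables and $i\in\{0,1\}$, there is an *arrow* $\pi\to_i\rho$ if

- (A1) $\ell_\rho-\ell_\pi=2^i d_\rho$;
- (A2) $z_\rho\notin\{x_\pi,x_\rho\}$;
- (A3) $(u_\pi,u_\rho)\in\lambda_{\mu_\rho^i}$;
- (A4) in case $i=0$, there is $j\in\{0,1\}$ with $d_\rho=2^jd_\pi$ and $\mu_\rho=\mu_\pi^j$.

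The arrow has *length* $2^id_\rho\in D$, *mode* $\mu_\rho^i$, and *data* $(u_\pi,u_\rho)$. The network allows a pair of points iff they are joined by an arrow in either direction.

By the properties of $D$, two points are joined by at most one arrow, and there is no directed triangle. The entries $\ell$ and $d$ thus orient every triangle. The entry $z_\rho$ names a variable from which no arrow can enter $\rho$, so that an extension to this variable must move forward.

**Proposition 4.** *The network survives iff the triangle system has a non-empty solution. No assignment to all four variables satisfies the network.*

*Proof.* Assume that $H$ is a non-empty set of allowed pairs with the extension property. Let $R_\mu$ consist of the data of all arrows of mode $\mu$ in $H$. This family is non-empty, and $R_\mu\subseteq\lambda_\mu$ by (A3).

To verify (3), consider an arrow $\pi\to_j\rho$ in $H$, with mode $\mu=\mu_\rho^j$. By (A2), $z_\rho$ is a further variable. Extend the pair by a point $\tau$ on $z_\rho$. Condition (A2) rules out an arrow from $\tau$ to $\rho$, so there is one from $\rho$ to $\tau$. As there is no directed triangle, there is also an arrow from $\pi$ to $\tau$.

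Both arrows into $\tau$ have length $d_\tau$ or $2d_\tau$. The length of $\pi\to\tau$ minus the length of $\rho\to\tau$ equals $\ell_\rho-\ell_\pi=2^jd_\rho\in D$. Neither $0$ nor $-d_\tau$ lies in $D$. Hence

$$\rho\to_0\tau,\qquad\pi\to_1\tau,\qquad d_\tau=2^jd_\rho.$$

Since $d_\rho\ne2d_\rho$, condition (A4) for $\rho\to_0\tau$ must hold with this same $j$. It gives $\mu_\tau=\mu_\rho^j=\mu$. The two arrows therefore have modes $\mu^0$ and $\mu^1$, and $w=u_\tau$ satisfies (3).

Conversely, let $(R_\mu)$ be a non-empty solution. Let $H$ consist of all arrows whose data lie in the relation of their mode. By (3), some $R_{\mu^1}$ is non-empty. An arrow $\pi\to_1\rho$ in $H$ is obtained by taking data from it, with $\ell_\pi=0$, $\ell_\rho=2$, $d_\rho=1$, $\mu_\rho=\mu$, and a third variable as $z_\rho$. Thus $H\neq\emptyset$.

Now let $\pi\to_j\rho$ in $H$ have length $e$ and mode $\mu$. Let $x$ be either of the two further variables, and $z$ the other one. Choose $w$ for $(u_\pi,u_\rho)$ according to (3), and let $\tau$ be the point on $x$ with value

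$$(\ell_\rho+e,\;e,\;z,\;\mu,\;w).$$

Then $\ell_\tau-\ell_\rho=e$ and $\ell_\tau-\ell_\pi=2e$, which is (A1) for $\rho\to_0\tau$ and $\pi\to_1\tau$. The choice of $z$ gives (A2). The choice of $w$ puts their data into $R_{\mu^0}$ and $R_{\mu^1}$, which gives (A3). Condition (A4) holds because $e=2^jd_\rho$ and $\mu=\mu_\rho^j$. So both arrows exist and belong to $H$.

Finally, four pairwise joined points would form a tournament without directed triangles. Such a tournament has a point $\rho$ that is entered by arrows from the other three. By (A2), $z_\rho$ would differ from all four variables. ∎

### 4.2 *Alternating Machines*

Example 2 shows how a triangle system can copy a long bit vector. We now use copying to check many local conditions on the same pair of vectors. We rely on the theorem of Chandra, Kozen and Stockmeyer [6] that alternating Turing machines in space $O(n)$ accept exactly the languages in $\mathrm{DTIME}(2^{O(n)})$.

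**Proposition 5.** *For every language $\mathcal L\in\mathrm{DTIME}(2^{O(n)})$ there is an integer $\kappa$ with the following property. From a word $\omega$ of length $n\geq1$, one can compute in polynomial time a triangle system over $\{0,1\}^k$, with $n\le k\le\kappa n$, that has a non-empty solution iff $\omega\in\mathcal L$. It has $O(n)$ modes, and each $\lambda_\mu$ depends on at most $\kappa$ bits.*

*Proof.* Take an alternating one-tape machine for the complement of $\mathcal L$ that works on $h$ cells, where $n\le h=O(n)$. We may assume that every configuration is accepting, existential or universal. We may further assume that every non-accepting configuration $u$ has successors $f_1(u),f_2(u)$ that differ at most in their state. A rejecting configuration is its own successor.

Then $\omega\in\mathcal L$ iff the initial configuration belongs to a set of non-accepting configurations that contains both successors of each existential member and some successor of each universal member.

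Store the state in the scanned cell, and encode each cell by a constant number of bits, $k$ bits in total. We use three relations on $V=\{0,1\}^k$. The relation $E_0(u,v)$ says that $v$ is the initial configuration. For $i=1,2$ and a configuration $u$, the relation $E_i(u,v)$ holds iff

- $u$ is existential and $v=f_i(u)$; or
- $u$ is universal and $v\in\{f_1(u),f_2(u)\}$.

Its behavior on other vectors $u$ is irrelevant. Since the two successors differ in at most one cell, we can write $E_i=\varphi_{i,1}\wedge\dots\wedge\varphi_{i,h}$ for $i=0,1,2$, where $\varphi_{i,t}$ refers only to cell $t$ of $v$ and to cell $t$ of $u$ and its neighbors.

Call $W\subseteq V$ *closed* if for every $u\in W$ and every $i\in\{0,1,2\}$ there is $v\in W$ with $E_i(u,v)$. A non-empty closed set contains the initial configuration, and the configurations in it again form a closed set. Thus $\omega\in\mathcal L$ iff there is a non-empty closed set.

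The triangle system is given by the following table, where $i$ is taken modulo 3 and $e_0$ is another name for $g_{0,0}$.

| $\mu$ | $\lambda_\mu(u,v)$ | $\mu^0$ | $\mu^1$ |
|---|---|---|---|
| $e_t\quad(1\le t\le k)$ | $u_t=v_t$ | $e_{t-1}$ | $e_{t-1}$ |
| $g_{i,t}\quad(1\le t\le h)$ | $\varphi_{i,t}(u,v)$ | $e_k$ | $g_{i,t-1}$ |
| $g_{i,0}$ | true | $e_0$ | $g_{i+1,h}$ |

Let $W$ be non-empty and closed. Let $R_{e_t}$ consist of the pairs in $W^2$ that agree on the first $t$ bits. Let $R_{g_{i,t}}$ consist of the pairs in $W^2$ that satisfy $\varphi_{i,1},\dots,\varphi_{i,t}$. For $e_0=g_{0,0}$, both definitions give $W^2$. In the first two rows, (3) holds with $w=v$. In the last row, it holds with any $w\in W$ that satisfies $E_{i+1}(u,w)$.

Conversely, let $(R_\mu)$ be a non-empty solution. By induction on $t$, the pairs in $R_{e_t}$ agree on the first $t$ bits. In particular, the witness $w$ in the second row must equal $v$. A second induction shows that the pairs in $R_{g_{i,t}}$ satisfy $\varphi_{i,1},\dots,\varphi_{i,t}$. Hence $R_{g_{i,h}}\subseteq E_i$.

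Let $W$ be the set of first components of all pairs in the solution. It is non-empty, and by (3) it also contains all second components. Passing from $\mu$ to $\mu^1$ in (3) preserves the first component. From any mode, repeating this step visits $g_{0,h}$, $g_{1,h}$ and $g_{2,h}$. Therefore $W$ is closed. ∎

A *Boolean network* has bit vectors as values, and its relations are given as disjunctions of conjunctions of literals. Combining the two propositions, we obtain:

**Theorem 2.** *Let $\mathcal L$ and $\kappa$ be as in Proposition 5. From a word $\omega$ of length $n\ge2$, one can compute in polynomial time a Boolean network $S_\omega$ with four variables that survives iff $\omega\in\mathcal L$. Its values consist of $O(\log n)$ control bits and at most $\kappa n$ data bits. It mentions $\Theta(n)$ different bits and has $O(n)$ disjuncts, each with at most $\kappa$ literals on data bits.*

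*Proof.* Pad the system of Proposition 5 with modes having $\lambda_\mu=\emptyset$ and $\mu^0=\mu^1=\mu$ until $|M|$ is a power of two. Then apply Proposition 4. The control bits are eight bits for $(\ell,d,z)$ and $\log|M|$ bits for $\mu$. The data bits encode $u$.

A disjunct for arrows $\pi\to_1\rho$ fixes $(\ell,d,z)$ for both points, the mode $\mu_\rho$, and an assignment to at most $\kappa$ data bits that satisfies (A3). A disjunct for arrows $\pi\to_0\rho$ also fixes $\mu_\pi$. By (A4), at most $2|M|$ pairs $(\mu_\pi,\mu_\rho)$ occur. So there are $O(|M|)=O(n)$ disjuncts. The modes $e_t$ ensure that $\Omega(n)$ different bits are mentioned. ∎

## 5 Lower Bounds

### 5.1 *Partial Orders of Infinite Breadth*

Let $S$ be a Boolean network whose values have $q$ bits, and let $a_0,\dots,a_q,b_0,\dots,b_q$ be a standard example in $P$. The *translation* $S^P$ is obtained by replacing, for $1\le i\le q$, the literal "bit $i$ of $x$ is 1" with $a_i\sqsubseteq x$, and the literal "bit $i$ of $x$ is 0" with $x\sqsubseteq b_i$.

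**Proposition 6.** *The collection $\mathsf{nf}^\sharp[S^P]$ is represented by the translation of formulas for the greatest solution of (1) for $S$. In particular, it differs from $\bot$ iff $S$ survives. The answers to all queries on $S^P$ are independent of $P$.*

*Proof.* For $i,j\ge1$, the inequality $b_j\le a_i$ would give $a_0\le b_j\le a_i\le b_0$, which is false. So the only comparabilities between distinct constants of $S^P$ are $a_i\le b_j$ for $i\ne j$. Moreover, $b_0$ is an upper bound of $V^-$, and $a_0$ is a lower bound of $V^+$. This determines the answers to all queries.

It also shows that a translated conjunction is consistent iff it has no complementary literals, and that it then is its own 0-normal form and its own propagated form. By Proposition 1, in either domain the meet can be computed by multiplying out and discarding conjunctions with complementary literals, and restriction by deleting literals. On Boolean formulas, these operations compute intersection and projection.

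The iterates (2) for $S^P$ are therefore translations of formulas for the iterates for $S$. Both sequences are eventually stationary, and an iterate is empty on either side iff no disjunct is left. ∎

Call an encoding of $P$ by words *effective* if queries can be answered in polynomial time and, for every $n$, a standard example of size $n$ can be computed in time polynomial in $n$.

**Theorem 3.** *There is $\varepsilon>0$ such that the following holds for every partial order $P$ of infinite breadth.*

1. *No query algorithm decides $\mathsf{Empty}[P]$ in time $O(2^{\varepsilon m})$, even on collections of size $N=O(m\log m)$.*
2. *For an effective encoding of $P$, the problem $\mathsf{Empty}[P]$ is EXPTIME-complete.*

*Both statements hold for collections with four variables and without variable constraints.*

*Proof.* By the time hierarchy theorem [7], there is a language $\mathcal L$ in $\mathrm{DTIME}(2^{O(n)})$ that cannot be decided in time $O(2^n)$. For this language, the collection $S_\omega^P$ has $m=\Theta(n)$ constants and size $O(n\log n)$. By Theorem 2 and Proposition 6, its approximate normal form differs from $\bot$ iff $\omega\in\mathcal L$.

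The collection, written with names for its constants, and the answers to all queries can be computed in polynomial time without knowing $P$. Let $m\le cn$. A query algorithm with running time $O(2^{\varepsilon m})$ would then decide $\mathcal L$ in time $2^{\varepsilon cn}n^{O(1)}$ without an oracle. This is impossible for $\varepsilon<1/c$.

For statement 2, membership follows from Theorem 1. By padding, $\mathrm{DTIME}(2^{O(n)})$ contains an EXPTIME-complete language. For an effective encoding, $\omega\mapsto S^P_\omega$ reduces its complement to $\mathsf{Empty}[P]$ in polynomial time. ∎

Theorems 1 and 3, together with Proposition 2, give the announced classification.

**Theorem 4.** *For a partial order $P$, the following are equivalent:*

1. *$P$ has finite breadth;*
2. *some query algorithm decides $\mathsf{Empty}[P]$ in polynomial time;*
3. *some query algorithm decides $\mathsf{Empty}[P]$ in polynomial time on collections with four variables.*

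*For every $P$, some query algorithm computes exact normal forms on four variables in polynomial time.* ∎

By Example 1, statement 2 of Theorem 3 applies to finite sets and multisets over $\mathbb N$, and to substrings and scattered substrings over at least two letters. For lattices, Proposition 2 shows that four variables cannot be replaced by three.

*Example 3.* With many variables, NP-hardness is much easier to obtain. Given a CNF on the bits of $x$, let $s_{\{x,y_j\}}$ be the translation of its $j$th clause, and let all other components be $\top$. Both normal forms differ from $\bot$ iff the CNF is satisfiable. For effective encodings, exact non-emptiness is thus NP-complete, by Proposition 2. In these domains, the approximation turns an NP-complete problem into an EXPTIME-complete one. ∎

### 5.2 *Multisets*

The exponent in Theorem 1 grows linearly with the breadth. For multisets this growth is unavoidable. We use the grouping of bits into blocks that is familiar from parameterized lower bounds. Let $|S|$ denote the length of a collection over $\mathbb N^\beta$ with numbers written in binary.

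**Theorem 5.** *Approximate normal forms over $\mathbb N^\beta$ can be computed in time $|S|^{O(\beta)}$. There is $\varepsilon>0$ such that, for all sufficiently large $\beta$, no deterministic multi-tape Turing machine decides $\mathsf{Empty}[\mathbb N^\beta]$ in time $O(|S|^{\varepsilon\beta})$, even for four variables.*

*Proof.* The upper bound is an instance of Theorem 1. For the lower bound, take $\mathcal L$ as in the first part of the proof of Theorem 3, with its constant $\kappa$, and fix $\beta>2\kappa^2$.

Let the control bits of $S_\omega$ form one block. Split the data bits into $\beta-1$ blocks of at most $\lceil\kappa n/(\beta-1)\rceil$ bits. Reading each block as a number identifies the values of $S_\omega$ with the elements of a box in $\mathbb N^\beta$.

A disjunct on $x,y$ mentions their two control blocks and at most $\kappa$ data blocks. Enumerate the values of these blocks that satisfy it. Each choice is described by a conjunction

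$$(a\sqsubseteq x)\wedge(x\sqsubseteq b)\wedge(a'\sqsubseteq y)\wedge(y\sqsubseteq b'),$$

in which every other block ranges over its whole side of the box. The resulting collection $S$, with unary components $\top$, has the same binary relations as $S_\omega$. By Proposition 1, its iterates (2) describe the same relations as those of $S_\omega$ from the first round on. Hence $\mathsf{nf}^\sharp[S]\ne\bot$ iff $\omega\in\mathcal L$.

Both $|S|$ and the time needed to construct $S$ are at most

$$n^{O(1)}\,2^{\kappa^2n/(\beta-1)}\;\le\; n^{O(1)}\,2^{n/2}.$$

For $\varepsilon=1/(4\kappa^2)$, the first of these bounds gives

$$|S|^{\varepsilon\beta}\le n^{O(1)}\,2^{n\beta/(4(\beta-1))}\le n^{O(1)}\,2^{n/2}.$$

A machine as in the statement would thus decide $\mathcal L$ in time $O(2^n)$, a contradiction. ∎

For exact normalization on four variables, on the other hand, the exponent provided by Proposition 2 does not depend on $\beta$.

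### 5.3 *Guards*

One might hope that the hard collections never arise in an analysis, which only handles stable collections and atomic conditions. We show that they do arise.

In the domains of stable collections from [14], join is componentwise, and meet is the approximate normal form of the componentwise meet. A guard $?c$ for an atom $c$ acts by meet with $c$. Consider programs of the form

$$(\gamma_1\mid\dots\mid\gamma_t)\,;\ \gamma\tag{4}$$

where $\mid$ is nondeterministic choice and $\gamma,\gamma_1,\dots,\gamma_t$ are sequences of guards, each comparing a variable with a constant. The analysis starts from $\top$, joins the results of the branches, and then applies $\gamma$.

**Theorem 6.** *Let $P$ have infinite breadth and an effective encoding. It is EXPTIME-hard to decide whether the analysis of a program (4) returns $\bot$, even if the program has four variables and $\gamma$ consists of four guards.*

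*Proof.* Take $S_\omega$ for an EXPTIME-complete language in $\mathrm{DTIME}(2^{O(n)})$, and add a *flag* bit to its values. Translation commutes with disjunction. By Proposition 6, we may therefore write the program with literals and carry out the analysis on Boolean networks.

For every pair $\{x,y\}$ and every disjunct $c$ of $s_{\{x,y\}}$, introduce a branch. It tests the literals of $c$, and tests that the flags of the other two variables are 0. The sequence $\gamma$ tests that all four flags are 1.

A conjunction of literals describes a Cartesian product. The analysis of a branch thus returns the projections of this product, which already form a stable network. Let $J$ be the join of these networks.

A branch that belongs to a pair other than $\{x,y\}$ requires the flag of $x$ or of $y$ to be 0. Hence the pairs in $J_{\{x,y\}}$ with both flags 1 are exactly those of $s_{\{x,y\}}$. Also, $J_{\{x\}}$ is the projection of $J_{\{x,y\}}$, so the unary components impose no further condition.

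After the four guards of $\gamma$, we obtain the greatest stable network that is contained in $J$ and has all flags 1. It is non-empty iff $S_\omega$ survives. ∎

Every path through these programs is plainly infeasible, just as the networks of Proposition 4 are unsatisfiable. Our lower bounds therefore concern the prescribed abstract operations. They do not apply to an analyzer that may return some other sound value, more precise or less.

## 6 Conclusion

We classified the cost of approximate normalization for directed domains with disjunctions. In the query model, the emptiness test is polynomial exactly for the partial orders of finite breadth. For all other orders it takes time exponential in the number of constants, on inputs whose exact normal form is computable in polynomial time. The lower bound is for a decision problem, so neither a more compact representation of the intermediate relations nor a better iteration strategy can avoid it.

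For sets over large universes and for substring orders, an implementation with a polynomial worst case must therefore depart from the greatest solution of (1). It could limit the number of disjuncts, or normalize small groups of variables exactly. It would be useful to know which precision guarantees such variants admit. Another question is whether clusters of size $k$ show the same behavior on $k+2$ variables. Finally, Theorem 2 does not refer to an order, and may apply to other disjunctive domains in which many independent properties of a single value can be tested, such as congruences [8].
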